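# What record times reveal about a concave oxygen uptake curve with a long plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the running model of Aftalion and Bonnans, the oxygen uptake is a function $\sigma(e)$ of the remaining anaerobic energy. We ask whether this function can be recovered from the runner's best times over all distances. We treat the model with linear drag, without energy recreation or a bound on the variations of the force. We assume that $\sigma$ is concave, rises from zero not too steeply, has a long plateau, and ends with a drop satisfying an explicit inequality. Two such runners have the same records if and only if they share the mechanical constants, the function $\sigma$ below an explicit energy level, and the time needed to reach this level at maximal force. Within this class, the records therefore determine the plateau, the whole final drop and all optimal velocity profiles, but not always the initial anaerobic energy. The main step is the observation that a sprint at maximal force is a chordal Loewner evolution.

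**Key-words:** Running race, oxygen uptake, inverse problem, optimal control, singular arc, state constraint, Loewner equation.

## 1 Introduction

Best times are the easiest data to collect about a runner, and it is natural to ask how much physiology they contain. Keller [4, 5] described a runner by four constants, computed the optimal race, and fitted the constants to world records. Aftalion and Bonnans [1] replaced one of these constants, the oxygen uptake, by a function $\sigma(e)$ of the remaining anaerobic energy. As $e$ decreases from its initial value $e^0$ to $0$, their function goes through three phases:

1. a rise from zero,
2. a plateau at the maximal value $\bar\sigma$,
3. a drop when the energy is almost spent.

They point out that other profiles can be used. A runner is then described by a function, and so is the table of records. Does the second function determine the first?

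Earlier work on identification concerns finitely many parameters. Woodside [13] and Mulligan, Adam and Emig [11] fit records with other parametric models. For the model of [1] and its variants, Aftalion et al. [2] identify parameters numerically from split times, and Mercier and Aftalion [9] do so for horses. Aftalion and Trélat [3] use an approximate solution to infer the parameters of a piecewise affine $\sigma$ from a velocity profile and the value of $\bar\sigma$. We know of no uniqueness theorem for the function $\sigma$.

One might expect final times to say little. If inertia is neglected and $e$ decreases, time and distance are integrals over $e$ of functions of the speed and of $\sigma(e)$. They do not change when both are rearranged, so they do not separate the rise from the drop.

With inertia the answer is different. We work with linear drag, without recreation, and with the force as control. Among concave profiles with a long plateau and a sufficiently marked drop (hypotheses (H1)–(H3) below), we prove that

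- the whole drop is determined by $\bar\sigma$ and the records up to any distance beyond the one at which pacing becomes useful,
- the full table of records determines $\sigma$ up to an explicit level $e_\infty$, located in the rise or at its junction with the plateau,
- about the rest of the rise, the records determine exactly one number.

The paper is organized as follows. Section 2 describes the results on the example of [1]. Section 3 contains the statements and proofs, and section 4 concludes. The link with Loewner's equation is established in Appendix A, and the hypotheses are checked in Appendix B.

## 2 Presentation on an example

### 2.1 The piecewise affine runner

The third model of [1] has maximal force $f_M=9$, initial energy $e^0=2409$ and maximal uptake $\bar\sigma=41.56$, in SI units per unit mass, with
$$\sigma(e)=\bar\sigma\,\min\Big(\frac{e}{0.2\,e^0},\ 1,\ \frac{e^0-e}{0.2\,e^0}\Big).\tag{1}$$
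We complete these data with Keller's friction constant $\tau=0.892$. This runner satisfies our hypotheses.

### 2.2 What each range of distances tells

The shortest races are run at maximal force, and give $\tau$ and $f_M$. Slightly longer ones are run at maximal force until exhaustion and finished at zero energy. They give $\sigma(0)$.

Beyond a certain duration $T_*$, a short stretch at constant speed appears on the plateau. Its length changes the speed at which the final sprint enters the drop. The records then give the speed at exhaustion as a function of the entry speed. Up to affine changes of variables, this function extends to a conformal map of a slit half-plane, and the shape of the slit encodes the drop.

In long races, the initial sprint stops during the rise, and it stops earlier as the race gets longer. The records uncover the rise layer by layer, up to the limiting level $e_\infty$. For (1), $\sigma(e_\infty)\simeq0.93\,\bar\sigma$.

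## 3 Mathematical analysis

Our sufficient condition is of Mangasarian's type [7]. The sign arguments on the switching function adapt those used in [1, Lemma 3.15] for constant $\sigma$. Writing time as a line integral in the state plane goes back to Miele [10], and the recovery of the rise resembles layer stripping in travel time problems.

### 3.1 Statement of the model

A *runner* is a quadruple $(\tau,f_M,e^0,\sigma)$. A *race* of duration $T$ is a solution on $[0,T]$ of
$$\dot v=f-v/\tau,\qquad \dot e=\sigma(e)-fv,\qquad v(0)=0,\quad e(0)=e^0,\tag{2}$$
with $0\le f\le f_M$ and $e\ge0$. The *record function* $\mathcal D(T)$ is the maximum of $\int_0^Tv\,dt$. The maximum is attained because the control enters linearly, as in [1, Lemma 3.1]. The function $\mathcal D$ is increasing and Lipschitz, and its inverse gives the best time on each distance.

For small $T$ we have $\mathcal D(T)=\tau^2f_M(T/\tau-1+\exp(-T/\tau))$, so the records determine $\tau$ and $f_M$. From now on we replace $t,f,\sigma$ by $t/\tau,\tau f,\tau\sigma$. Then $\tau=1$ in (2), and the force is bounded by $F:=\tau f_M$. We assume:

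**(H1)** $\sigma$ is concave, Lipschitz and nonnegative on $[0,e^0]$, with $\sigma(e^0)=0$ and $\sigma'(e^0)>-1$. It attains its maximum $\bar\sigma<F^2$ exactly on $[a,b]$, where $0<a<b<e^0$.

Here $\sigma'$ is the left derivative. We write $\partial\sigma$ for the superdifferential and set $\sigma_0:=\sigma(0)$.

The total energy $E:=e+v^2/2$ satisfies $\dot E=\sigma(e)-v^2$. For any measurable $y(t)\in\partial\sigma(e(t))$ we have $\frac{d}{dt}\sigma(e)=y\dot e$ a.e., and therefore
$$\frac{d}{dt}(v^2-\sigma)=y(v^2-\sigma)+(2+y)v\dot v=-2(v^2-\sigma)-(2+y)\dot e.\tag{3}$$
In particular,
$$\frac d{dt}\big[\rho\,(v^2-\sigma)\big]=\rho v(2+y)\,\dot v\qquad\text{whenever }\dot\rho=-y\rho.\tag{4}$$

The *all-out run* is the race with $f\equiv F$. By (4), it satisfies $v^2>\sigma(e)$, and so $\dot e<0$, for $t>0$. Let $\theta(x)$ and $V(x)=F(1-\exp(-\theta(x)))$ be the time and speed at which it passes the level $e=x$. It ends at time $T_M:=\theta(0)$. Like every maximal force arc on which $\dot e<0$, it solves
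$$\frac{dv}{de}=-\frac{F-v}{Fv-\sigma(e)}.\tag{5}$$
The second hypothesis says that the plateau lasts longer than the rise, by more than one time unit:

**(H2)** $\theta(a)>2\theta(b)+1$.

Along the all-out run, let $\rho$ solve $\dot\rho=-\sigma'(e)\rho$ with $\rho=1$ on the plateau, and set
$$n:=\rho\, v\,(2+\sigma'(e)).\tag{6}$$
This is the marginal energy cost of speed. It equals $2v$ on the plateau. We view it as a function of the speed, and assume that speed is cheaper on average during the drop:

**(H3)** $\displaystyle\sup_{V(a)\le v<V(0)}\ \frac1{V(0)-v}\int_v^{V(0)}n(u)\,du<2V(b)$.

A runner satisfying (H1)–(H3) is called *regular*. A simple sufficient condition for (H3) is given in Appendix B. Finally we set, for $a<x<e^0$,
$$L(x):=V(x)-\frac{V(x)^2-\sigma(x)}{(2+\sigma'(x))V(x)},\qquad e_\infty:=\sup\{x:\ L(x)>\sqrt{\bar\sigma}\}.\tag{7}$$
On $(a,b]$ we have $L=(V^2+\bar\sigma)/(2V)>\sqrt{\bar\sigma}$. Also $L<V$ and $V(e^0)=0$. Hence $b\le e_\infty<e^0$.

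### 3.2 Main results

**Theorem 3.1.** *Two regular runners have the same record function if and only if they have the same $\tau$, $f_M$ and $e_\infty$, the same function $\sigma$ on $[0,e_\infty]$, and the same time $\theta(e_\infty)$. In that case they have the same optimal velocity profiles for every duration.*

The *unpaced race* follows the all-out run until $T_M$ and then keeps $e=0$, with $f=\sigma_0/v$. Let $T_*$ be the largest duration up to which it is optimal. We will see that $T_M<T_*<\infty$.

**Theorem 3.2.** *Let two regular runners have the same $\bar\sigma$, and let their record functions agree on $[0,T_*+\varepsilon]$, where $\varepsilon>0$ and $T_*$ refers to the first runner. Then $a_1=a_2$, and $\sigma_1=\sigma_2$ and $V_1=V_2$ on $[0,\min(b_1,b_2)]$.*

**Corollary 3.3.** *Consider a regular runner.*

(i) *If $\sigma$ is affine on $[e',e^0]$ for some $e'<e_\infty$, no other regular runner has the same records. This applies to the runner of section 2.1.*

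(ii) *If $\sigma$ is $C^2$ with $\sigma''<0$ on $[e',e^0]$ for some $e'<e^0$, then every number close enough to $e^0$ is the initial energy of a regular runner with the same records.*

Theorem 3.2 is proved in section 3.3, and the other two statements in section 3.4. All runners are now assumed regular. We call a level $c\in(a,b]$ *early* if $\theta(a)>2\theta(c)+1$. By (H2), $b$ and the levels slightly below it are early.

**Lemma 3.4.** (i) *A race that reaches $e=0$ lasts at least $T_M$.*

(ii) *$\mathcal D(T)/T\to\sqrt{\bar\sigma}$ as $T\to\infty$.*

(iii) *If an optimal race of duration $T$ has final speed $\lambda$, then $\mathcal D(T+h)\ge\mathcal D(T)+\lambda h+o(h)$ for $h$ of either sign. In particular $\lambda=\mathcal D'(T)$ when this derivative exists.*

(iv) *If a maximal force arc passes an early level $c$ with speed $v_0\in(\sqrt{\bar\sigma},V(c)]$ and reaches the level $a$ with speed $v_1$, then*
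$$(v_1-v_0)^2>2v_0(F-v_1).\tag{8}$$

*Proof.* (i) At each time, $fv$ is largest for the all-out run. By comparison, this run has the smallest energy.

(ii) The equation for $E$ gives $\int_0^Tv^2\le e^0+\bar\sigma T$, so $\mathcal D(T)^2\le T(e^0+\bar\sigma T)$. Conversely, the constant force $\sqrt{\bar\sigma}$ keeps $e\ge b$ and gives $v\to\sqrt{\bar\sigma}$.

(iii) Truncate the race, or extend it with zero force.

(iv) Write $F-v_0=F\delta$, so that $\exp(-\theta(c))\le\delta<1$. The arc spends energy no faster than the all-out run does from the level $c$. Hence it lasts at least $\theta(a)-\theta(c)>\theta(c)+1$, and $F-v_1\le F\delta^2/2$. It follows that
$$(v_1-v_0)^2\ge F^2\delta^2(1-\delta/2)^2>F^2\delta^2(1-\delta)\ge2v_0(F-v_1).\qquad\square$$

### 3.3 Recovering the drop

#### 3.3.1 A sufficient condition

**Lemma 3.5.** *Consider a race of duration $T$. Let $y\ge-1$ be measurable and such that, for a.e. $t$, $\sigma(x)\le\sigma(e(t))+y(t)(x-e(t))$ for all $x\in[0,e^0]$. Assume that there are Lipschitz functions $p,\Psi$ with $p>0$ on $[0,T)$, $\Psi\ge0$, $p(T)=\Psi(T)=0$, and*
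$$\dot p=-py,\qquad\dot\Psi=\Psi+pv(2+y)-1,\qquad\Psi\,(F-f)=0\quad\text{a.e.}\tag{9}$$
*Then this race is the only optimal race of duration $T$.*

*Proof.* Let $\delta v,\delta E,\delta f$ be the differences between another race and the given one. Then
$$\tfrac d{dt}\delta E\le y\,\delta E-(1+y/2)\big(2v\,\delta v+(\delta v)^2\big),\qquad \tfrac d{dt}\delta v=\delta f-\delta v.$$
Since $\Psi\,\delta f\le0$, (9) gives
$$\tfrac d{dt}\big(p\,\delta E+\Psi\,\delta v\big)\le-\delta v-\tfrac12p\,(\delta v)^2 .$$
The function being differentiated vanishes at $0$ and at $T$. Therefore $\int\delta v\le-\frac12\int p\,(\delta v)^2$. $\square$

#### 3.3.2 The shortest paced races

For small $\ell\ge0$, let $\Gamma_\ell$ be the maximal force arc going from $(v,e)=(V(b),b-\ell)$ to $e=0$. On the plateau, it is the all-out run translated by $-\ell$ in energy. Denote by $v_\ell^a$ and $w_\ell$ its speeds at the levels $a$ and $0$, and define $n_\ell$ along it by (6).

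On the drop, regard $\rho$, $v$ and $|dv/de|$ as functions of $e$. As $\ell\to0$, they converge uniformly to positive limits. So (H3) implies that, for small $\ell$,
$$\int_v^{w_\ell}\big(2V(b)-n_\ell(u)\big)\,du>0\qquad\text{for }v^a_\ell\le v<w_\ell.\tag{10}$$

The function $G_\ell(v):=\int_v^{w_\ell}(n_\ell(u)-2v)\,du$ has derivative $-2(w_\ell-v)<0$ on $[V(b),v_\ell^a]$. It is negative at $v_\ell^a$ by (10). By (8),
$$G_0(V(b))\ge(V(a)-V(b))^2-2V(b)(F-V(a))>0 .$$
Hence, for small $\ell$, $G_\ell$ has a unique zero $s_\ell\in(V(b),v^a_\ell)$, which depends continuously on $\ell$. We have
$$\int_{s_\ell}^v(n_\ell-2s_\ell)\,du=\int_v^{w_\ell}(2s_\ell-n_\ell)\,du\ge0\qquad\text{for }s_\ell\le v\le w_\ell.\tag{11}$$
Indeed, the left side equals $(v-s_\ell)^2$ on the plateau, and (10) applies on the drop.

Set $\lambda_\ell:=(s_\ell^2+\bar\sigma)/(2s_\ell)$, which lies in $(\sqrt{\bar\sigma},s_\ell)$. The race $R_\ell$ consists of four arcs:

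1. the all-out run, until the speed is $s_\ell$;
2. constant speed $s_\ell$, until an energy $\ell$ has been spent, which brings the state onto $\Gamma_\ell$;
3. the arc $\Gamma_\ell$, until exhaustion;
4. zero energy, until the speed has decreased to $\lambda_\ell$.

Its duration $T_\ell$ is continuous in $\ell$, and $R_0$ is an unpaced race.

**Proposition 3.6.** *For $T\le T_0$, the unpaced race is the only optimal race. For small $\ell>0$, we have $T_\ell>T_0$, and $R_\ell$ is the only optimal race of duration $T_\ell$. In particular $T_*=T_0>T_M$.*

*Proof.* We apply Lemma 3.5 to $R_\ell$ and omit the index $\ell$. Before exhaustion, take
$$y=\sigma'(e),\qquad p=\frac{\rho}{2s},\qquad\Psi=\frac{p(v^2-\sigma)-(v-\lambda)}{F-v},\tag{12}$$
with $\rho=1$ on the plateau. On the second arc, $\Psi=0$ and $pv(2+y)=1$, so (9) holds. By (4),
$$\frac d{dt}\big[(F-v)\Psi\big]=\Big(\frac n{2s}-1\Big)\dot v,$$
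which gives (9) on the first and third arcs. On the first arc, $\rho\le1$ and $y\le0$. Thus $n\le2s$, and $\Psi\ge0$ there. On the third arc, (11) shows that $\Psi\ge0$ and that $\Psi=0$ at exhaustion.

On the last arc, take
$$\Psi=0,\qquad p=\frac{v-\lambda}{v^2-\sigma_0},\qquad y=\frac1{pv}-2 .$$
Then $p$ is continuous at the junction and vanishes at the final time. Differentiating $p(v^2-\sigma_0)=v-\lambda$ and using $v\dot v=\sigma_0-v^2$ gives $\dot p=-py$.

It remains to check that $y\ge y_0$, the right derivative of $\sigma$ at $0$. This amounts to
$$v^2-\sigma_0-(2+y_0)\,v(v-\lambda)\ge0\qquad\text{on }[\lambda,w].$$
The left side is concave in $v$ and positive at $\lambda$. At $w$, the inequality means $n(w^-)\le2s$, which follows from (11). So $R_\ell$ is the only optimal race of its duration.

Now consider an unpaced race of duration $T\in(T_M,T_0]$, with final speed $\lambda\in[\lambda_0,w_0)$. Use the same formulas, except that before exhaustion $p=\kappa\rho/(2s_0)$, with $\kappa=(w_0-\lambda)/(w_0-\lambda_0)\in(0,1]$. Then $\Psi$ still vanishes at exhaustion, and before it
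$$(F-v)\Psi=\int_v^{w_0}\Big(1-\frac{\kappa n}{2s_0}\Big)du .$$
This is nonnegative, since it is so for $\kappa=1$. Also $\kappa n(w_0^-)\le 2s_0$, so Lemma 3.5 applies again. The case $T\le T_M$ is clear.

Finally, $R_\ell$ is not unpaced when $\ell>0$, so uniqueness forces $T_\ell>T_0$. Since $T_\ell\to T_0$, we get $T_*=T_0$. $\square$

*Proof of Theorem 3.2.* We already know that $\tau$ and $F$ are common to the two runners. So is $T_M$, the last time at which $\mathcal D(T)=F(T-1+\exp(-T))$, and hence so is $w_0=V(0)$. The relation $\mathcal D''(T_M^+)=\sigma_0/w_0-w_0$ gives $\sigma_0$. The unpaced races therefore have the same velocity, and $T_*$ and $\lambda_0$ are common. So is $s_0=\lambda_0+\sqrt{\lambda_0^2-\bar\sigma}$.

Let $T>T_*$ be a point of differentiability of $\mathcal D$ close to $T_*$. For each runner, the optimal race is some $R_\ell$ with $\ell>0$ small. By Lemma 3.4(iii), the two races have the same $\lambda$, hence the same $s$. Integrating along the four arcs,
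$$sT-\mathcal D(T)=\int_0^w\frac{s-u}{F-u}\,du+\int_\lambda^w\frac{(s-u)\,u}{u^2-\sigma_0}\,du,$$
$$T=\frac{\ell}{s^2-\bar\sigma}+\int_0^w\frac{du}{F-u}+\int_\lambda^w\frac{u\,du}{u^2-\sigma_0}.$$
The first right side is strictly decreasing in $w>s$, so $w$ is common. The second equation then shows that $\ell$ is common. Thus $w_\ell$ is the same for both runners along a sequence $\ell\downarrow0$.

Define $c_i\in(a_i,b_i)$ by $V_i(c_i)=s_0$. The arc $\Gamma_\ell$ of runner $i$ passes through $(s_0,c_i-\ell)$. By (5), it crosses the level $c_i$ at the speed $u_\ell<s_0$ given by
$$\ell=\int_{u_\ell}^{s_0}\frac{Fu-\bar\sigma}{F-u}\,du,$$
which does not depend on $i$. So the two maps sending the speed at the level $c_i$ to the speed at exhaustion agree on a sequence accumulating at $s_0$.

By Theorem A.1, $c_1=c_2$ and $\sigma_1=\sigma_2$ on $[0,c_1]$. Hence $a_1=a_2$, and the equality extends to $[0,\min(b_1,b_2)]$. On this interval $V_1$ and $V_2$ solve (5) with the same value at $0$, so they coincide. $\square$

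### 3.4 Recovering the rise

#### 3.4.1 The beginning of an optimal race

For $\lambda>\sqrt{\bar\sigma}$, $0\le z\le\bar\sigma$ and $-1<y\le0$, the polynomial
$$v\mapsto(1+y)v^2-(2+y)\lambda v+z\tag{13}$$
is negative at $v=\lambda$. It therefore has exactly one root $\omega(\lambda,z,y)>\lambda$, which is simple. The function $\omega$ is smooth, with $\omega_\lambda>0$, $\omega_z<0$ and $\omega_y<0$.

It follows that $v_\lambda(x):=\omega(\lambda,\sigma(x),\sigma'(x))$ is nondecreasing on $(a,e^0)$. On the plateau it equals
$$s=s(\lambda):=\lambda+\sqrt{\lambda^2-\bar\sigma}.$$
Let $S_\lambda$ be its graph, with the jumps filled in.

When $(z,y)=(\sigma(x),\sigma'(x))$, the value of (13) at $V(x)$ is $(2+y)V(x)(L(x)-\lambda)$. Since $L<V$, we obtain
$$v_\lambda(x)<V(x)\iff\lambda<L(x),\qquad\quad v_\lambda(x)=V(x)\iff\lambda=L(x).\tag{14}$$
As $V$ is decreasing, the set $\{L>\lambda\}$, when nonempty, is an interval with endpoints $a$ and $x(\lambda)\le e_\infty$. The level $x(\lambda)$ is the only one at which the all-out run meets $S_\lambda$, and $x(\lambda)\uparrow e_\infty$ as $\lambda\downarrow\sqrt{\bar\sigma}$.

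**Proposition 3.7.** *Consider an optimal race of duration $T>T_M$ with final speed $\lambda>\sqrt{\bar\sigma}$.*

(i) *The race reaches $e=0$. Its energy is nonincreasing until it reaches $a$, and stays in $[0,a]$ afterwards. It follows the all-out run at least down to the level $e_\infty$.*

(ii) *If $c$ is early and $s(\lambda)\le V(c)$, it follows the all-out run down to the level $x(\lambda)$, and then $S_\lambda$ down to the point $(v,e)=(s,c)$.*

*Proof.* We extend $\sigma$ affinely beyond $[0,e^0]$ and use the maximum principle for Lipschitz dynamics with a state constraint [12, Chapter 9]. It provides $\alpha\in\{0,1\}$ and a nonnegative measure $\nu$ supported in $\{e=0\}$, not both zero, a measurable $y(t)\in\partial\sigma(e(t))$, and costates such that
$$\dot q=q+pf-\alpha,\qquad dp=-py\,dt-d\nu,\qquad q(T)=p(T^+)=0 .$$
For a.e. $t$, the force maximizes $H=\alpha v+q(f-v)+p(\sigma(e)-fv)$ over $[0,F]$. Since the problem is autonomous, $H$ is a.e. constant.

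These equations give $p\ge0$ and $q\le\alpha$. Let $\Psi:=q-pv$ be the switching function. If $\nu=0$, then $\Psi>0$ on $[0,T)$ and $f\equiv F$, which is impossible for $T>T_M$. So the race reaches $e=0$, and $p>0$ until it does. If $\alpha=0$, then $\Psi\le-pv$, so $fv=0$ until exhaustion, which is absurd. Hence $\alpha=1$, and with $N:=pv(2+y)$,
$$\Psi\le1,\qquad d\Psi=(\Psi+N-1)\,dt+v\,d\nu .\tag{15}$$

If $p(T^-)=0$, the constant value of $H$ is $v(T)=\lambda$. Otherwise $e(T)=0$ and $f=0$ near $T$. This forces $\sigma_0=0$, and again $H=\lambda$. Thus, for one-sided limits at every time,
$$F\max(\Psi,0)-v\Psi=p(v^2-\sigma)-(v-\lambda).\tag{16}$$
At $t=0$ this gives $\Psi(0)>0$. Therefore $v>0$ and $e<e^0$ for $t>0$.

a) *We have $\Psi\ge0$ wherever $e>0$.* Otherwise let $(t_1,t_2)$ be a component of $\{\Psi<0,\ e>0\}$. On it $f=0$ and $e$ increases, so $e(t_2)>0$ and $\Psi(t_2)=0$, even if $t_2=T$.

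Suppose that $\Psi(t_1^+)<0$. Then $e(t_1)=0$. Since $\Psi$ only jumps upwards, $f=0$ on both sides of $t_1$. The solution of $\dot e=\sigma(e)$ then has a minimum at $t_1$, so it is constant, a contradiction. Hence $\Psi(t_1^+)=0$.

On $(t_1,t_2)$, the function $y$ is nonincreasing and $\frac d{dt}(pv)=-(1+y)pv\le0$. So $N$ is nonincreasing. By (15), $\exp(-t)\Psi$ is first nondecreasing and then nonincreasing. It vanishes at both ends, so it cannot be negative.

b) *We have $v^2>\sigma(e)$ for $t>0$.* This holds for small $t$. At a first time $t$ of equality we have $v<\lambda$, so $\Psi(t^-)\ne0$ by (16). If $\Psi(t^-)<0$, then a) gives $e=0$ and $f=0$ just before $t$. Thus $v(t)^2=\sigma_0=0$, which is false. So $f=F$ just before $t$, and (4) shows that $v^2-\sigma$ cannot vanish at $t$. In particular, $E$ is strictly decreasing.

c) *The energy is monotone above $a$.* At a.e. time such that $e>a$ and $\Psi=0$, (15) gives $N=1$. By (16) and b), $v>\lambda$ and $v$ is a root of (13) with $z=\sigma(e)$. So the state lies on $S_\lambda$. On $S_\lambda$, both $v$ and $e$ are nondecreasing functions of $E$. Hence $\dot v\le0$ and $\dot e\le0$ at almost all such times. Where $\Psi>0$, we have $\dot e<0$ by b). Thus $\{e>a\}$ is an interval $[0,\hat t)$, on which $e$ is nonincreasing.

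d) *There are at most three arcs before $\hat t$.* On a subinterval of $[0,\hat t)$ where $\Psi>0$, the functions $p$ and $y$ are nondecreasing and $v$ increases. So $N$ increases strictly. By (15), $\Psi$ cannot vanish at both ends of such an interval, and if it vanishes at the left end, then $N>1$ inside.

The zeros of $\Psi$ in $[0,\hat t)$ therefore form an interval, possibly empty. Before $\hat t$, the race consists of the all-out run, then possibly an arc of $S_\lambda$, then possibly a maximal force arc with $N>1$. If the interval is a single point, the state is still on $S_\lambda$: there $N(t^-)\le1\le N(t^+)$, so $pv(2+y)=1$ for some $y\in\partial\sigma(e)$. This proves (i). Moreover $v\le V(e)$ on $[0,\hat t]$, by c) and because solutions of (5) do not cross.

e) *Proof of* (ii). Let $t'$ be the last time at which $e=c$, and let $v_0=v(t')$ and $v_1=v(\hat t)$. On $(t',\hat t)$, $p$ is constant and $N=2pv$.

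Suppose that $\Psi>0$ just after $t'$ and that $2pv_0\ge1$. Then $\Psi>0$ until $\hat t$, and $\frac d{dt}[(F-v)\Psi]=(N-1)\dot v$. By (8),
$$(F-v_1)\Psi(\hat t)\ge\int_{v_0}^{v_1}\Big(\frac u{v_0}-1\Big)du=\frac{(v_1-v_0)^2}{2v_0}>F-v_1 ,$$
which contradicts $\Psi\le1$. In particular, just after $t'$ the race is not on its third arc.

If it were on its first arc, we would have $v_0=V(c)\ge s$ and, by the above, $2pv_0<1$. Then (16) would give
$$0<(F-v_0)\Psi(t')<\lambda-\frac{v_0^2+\bar\sigma}{2v_0}\le0 .$$
So the race is on $S_\lambda$ just after $t'$, and (ii) follows. $\square$

**Lemma 3.8.** *Every optimal race of duration $T>T_M$ has final speed greater than $\sqrt{\bar\sigma}$.*

*Proof.* Suppose that this fails for some $T$. Choose an early level $c<b$. Then choose $\lambda>\sqrt{\bar\sigma}$ so close to $\sqrt{\bar\sigma}$ that $s\le V(b)$ and $(b-c)/(s^2-\bar\sigma)>T$.

By Lemma 3.4(iii), the maximum of $\mathcal D(t)-\lambda t$ over $[T_M,T]$ is attained at an interior point, and a corresponding optimal race has final speed $\lambda$. By Proposition 3.7(ii), this race runs at speed $s$ from the level $b$ to the level $c$. That takes longer than $T$, a contradiction. $\square$

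#### 3.4.2 Comparison of two runners

*Proof of Theorem 3.1.* Assume first that the listed data coincide. Then $T_M$ is common, and the case $T\le T_M$ is clear. Let $T>T_M$. By Lemma 3.8 and Proposition 3.7(i), an optimal race of either runner is all-out until time $\theta(e_\infty)$ and then stays in $\{e\le e_\infty\}$. The other runner can apply the same force, and is in the same state from that time on. Hence the records and the optimal velocity profiles coincide.

Conversely, assume that the records coincide. By Lemma 3.4(ii) and Theorem 3.2, $\sigma_1=\sigma_2$ and $V_1=V_2$ on $[0,c]$, where $c:=\min(b_1,b_2)$. This level is early for both runners. Set $\bar\lambda:=L(c)$, so that $s(\bar\lambda)=V(c)$, and let $\lambda\in(\sqrt{\bar\sigma},\bar\lambda)$.

a) *Exchange of the ends of two races.* The function
$$W(\lambda):=\max_{T\ge T_M}\big(\mathcal D(T)-\lambda T\big)$$
is finite and convex. For all but countably many $\lambda$ it is differentiable, and then the maximizer $T=-W'(\lambda)$ is unique. Fix such a $\lambda$. By Lemma 3.4(iii), $T>T_M$ and the optimal races of duration $T$ have final speed $\lambda$.

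Take one such race for each runner. By Proposition 3.7, race $i$ reaches the state $(s,c)$ at some time $\Theta_i(\lambda)$ and stays in $\{e\le c\}$ afterwards. We may therefore exchange the parts following this state. The two new races last at least $T_M$, by Lemma 3.4(i). Their values of $\int(v-\lambda)\,dt$ are thus at most $W(\lambda)$, and they add up to $2W(\lambda)$. So both are maximizers, and both last $T$. It follows that
$$\Theta_1(\lambda)=\Theta_2(\lambda).\tag{17}$$

b) *An integral equation.* By (3),
$$dt=-\tfrac12\,d\log(v^2-\sigma)-\frac{2+y}{2(v^2-\sigma)}\,de .$$
We integrate from the point where the race leaves the all-out run down to the level $c$, once along $S_\lambda$ and once along the all-out run. Subtracting gives, for each runner,
$$\Theta(\lambda)=\theta(c)+\frac12\log\frac{V(c)^2-\bar\sigma}{s^2-\bar\sigma}+\int_c^{x(\lambda)}\frac{2+\sigma'}2\Big(\frac1{v_\lambda^2-\sigma}-\frac1{V^2-\sigma}\Big)dx.\tag{18}$$
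The first two terms are common. The kernel
$$K(\lambda,z,y):=-\frac{2+y}2\,\frac{\partial}{\partial\lambda}\,\frac1{\omega(\lambda,z,y)^2-z}$$
is smooth, positive and independent of the runner. By (14), the integrand of (18) equals $\int_\lambda^{L(x)}K(\mu,\sigma(x),\sigma'(x))\,d\mu$, and $L(x)\le\bar\lambda$. By Fubini's theorem, the integral in (18) is $\int_\lambda^{\bar\lambda}\int_c^{x(\mu)}K\,dx\,d\mu$. Differentiating (17), we obtain for a.e. $\lambda$
$$\int_c^{x_1(\lambda)}K(\lambda,\sigma_1,\sigma_1')\,dx=\int_c^{x_2(\lambda)}K(\lambda,\sigma_2,\sigma_2')\,dx.\tag{19}$$

c) *Uniqueness.* Fix $\underline\lambda\in(\sqrt{\bar\sigma},\bar\lambda)$ and restrict $\lambda$ to $[\underline\lambda,\bar\lambda]$. The constants $C$ below may depend on $\underline\lambda$. Set
$$X(\lambda):=\min(x_1(\lambda),x_2(\lambda)),\qquad\Delta(x):=\int_c^x|\sigma_1'-\sigma_2'|.$$
The arguments of $K$ stay in a compact set, on which $K$ is Lipschitz and bounded below by a positive constant. Since $|\sigma_1-\sigma_2|\le\Delta$, (19) implies
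$$|x_1(\lambda)-x_2(\lambda)|\le C\Delta(X(\lambda))\quad\text{a.e.}\tag{20}$$

On $[c,X(\underline\lambda)]$ we have $V_i\ge\underline\lambda$, so (5) gives $|V_1-V_2|\le C\Delta$. By (7),
$$2+\sigma_i'=\frac{V_i^2-\sigma_i}{V_i(V_i-L_i)},\qquad V_i-L_i\ge\frac{\underline\lambda^2-\bar\sigma}{2F}.$$
Hence $\Delta'\le C(\Delta+|L_1-L_2|)$. Gronwall's lemma yields
$$\Delta(X(\lambda))\le C\int_c^{X(\lambda)}|L_1-L_2|\,dx\le C\int_\lambda^{\bar\lambda}|x_1(\mu)-x_2(\mu)|\,d\mu.\tag{21}$$
The last inequality holds because $L_1$ and $L_2$ take values in $(\lambda,\bar\lambda]$ on $(c,X(\lambda))$, and $\{L_i>\mu\}$ is an interval with endpoints $a$ and $x_i(\mu)$.

By (20), (21) and Gronwall's lemma again, $x_1=x_2$ a.e. and $\Delta(X(\underline\lambda))=0$. Let $\underline\lambda\downarrow\sqrt{\bar\sigma}$. We find that $e_\infty$ is common and that $\sigma_1=\sigma_2$ on $[0,e_\infty]$. By (5), $V_1=V_2$ there, so $\theta(e_\infty)$ is common too. $\square$

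*Proof of Corollary 3.3.* (i) Let runner 2 have the same records as the given runner 1. By Theorem 3.1 and concavity, on $[e_\infty,e_2^0]$ the function $\sigma_2$ lies below the affine function that defines $\sigma_1$ on $[e',e_1^0]$. Hence $e_2^0\le e_1^0$. Until time $\theta(e_\infty)$, the energies of the all-out runs satisfy
$$\tfrac d{dt}(e_1-e_2)=\sigma_1'(e_1^0)\,(e_1-e_2)+(\sigma_1-\sigma_2)(e_2).$$
The initial value and the source term are nonnegative, and the solution vanishes at time $\theta(e_\infty)$. So both are zero, and the runners coincide. The example is checked in Appendix B.

(ii) We may assume that $e'>e_\infty$. Extend $\sigma$ as a $C^2$ function slightly beyond $e^0$, and consider $\sigma+\varepsilon\chi_1+\delta\chi_2$. Here $\chi_1$ is smooth, vanishes near $[0,e']$ and equals $1$ near $e^0$, while $\chi_2\ge0$ is smooth, nonzero and compactly supported in $(e',e^0)$.

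Take the zero of this function near $e^0$ as the new initial energy. It depends only on $\varepsilon$, and covers a neighborhood of $e^0$. For small $\varepsilon$ and $\delta$, (H1) holds. The time $\theta(e')$ is continuous in $(\varepsilon,\delta)$ and strictly increasing in $\delta$. So for each small $\varepsilon$, some small $\delta$ restores its original value. Then $V$ and $L$ are unchanged below $e'$. Hence (H2), (H3), $e_\infty$ and $\theta(e_\infty)$ are unchanged, and Theorem 3.1 applies. $\square$

## 4 Conclusion

Under (H1)–(H3), we have characterized the runners who share a table of records. The two ends of the race behave differently. Every optimal race begins with the same sprint from rest, so the records retain a single number about the levels above $e_\infty$. The drop is entered at a speed that varies with the distance, and it can be recovered entirely, even from races that cross it at maximal force.

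This bears on the proposal of [1] to compute the anaerobic energy from the velocity. Within our class, the records determine the remaining energy $e(t)$ along an optimal race after time $\theta(e_\infty)$. By Corollary 3.3(ii), they may leave the accumulated oxygen deficit $e^0-e(t)$ undetermined by an additive constant, even if all optimal velocity profiles are known.

These results concern exact data. The recovery of the drop relies on analytic continuation, and we claim no stability estimate. Profiles without a plateau, nonlinear drag and energy recreation are not covered.

## A Maximal force and Loewner's equation

Let $\mathbb H$ be the upper half-plane and let $U:[0,M]\to\mathbb R$ be Lipschitz. The chordal Loewner equation is
$$\frac{\partial g_m(Z)}{\partial m}=\frac2{g_m(Z)-U(m)},\qquad g_0(Z)=Z.\tag{22}$$
We use the following known fact. *There is a simple curve $\gamma$, with $\gamma(0)=U(0)$ and $\gamma(0,M]\subset\mathbb H$, such that for each $m$, $g_m$ is the unique conformal map from $\mathbb H\setminus\gamma(0,m]$ onto $\mathbb H$ with $g_m(Z)-Z\to0$ at infinity. Moreover*
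$$g_m(Z)=Z+2m/Z+O(Z^{-2}).\tag{23}$$
This is due to Marshall and Rohde [8] when the Hölder-$\frac12$ seminorm of $U$ is small, and to Lind [6, Theorem 2] when it is less than $4$. A Lipschitz function meets this condition on short intervals, and the corresponding slit maps are then composed.

Let $\sigma$ be Lipschitz on $[0,c]$, with $\sigma<F^2$. No concavity is needed here. If the solution of (5) with $v(c)=u$ exists on $[0,c]$ and satisfies $Fv>\sigma$, we set $P(u):=v(0)$.

**Theorem A.1.** *If the maps $P_1$ and $P_2$ associated with $(c_1,\sigma_1)$ and $(c_2,\sigma_2)$, for the same $F$, agree on a set having an accumulation point in their common domain, then $c_1=c_2$ and $\sigma_1=\sigma_2$.*

*Proof.* Let $\xi:=c-e$ be the energy spent, and set
$$Z:=Fv+\xi,\qquad U:=\sigma(c-\xi)+\xi,\qquad m:=\frac12\int_0^\xi\big(F^2-\sigma(c-\xi')\big)\,d\xi'.$$
Then $Z-U=Fv-\sigma$, and (5) gives
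$$\frac{dZ}{d\xi}=1+\frac{F(F-v)}{Fv-\sigma}=\frac{F^2-\sigma}{Z-U}.$$
In the variable $m\in[0,M]$, this is (22) with a Lipschitz function $U$. Hence
$$FP(u)=g_M(Fu)-c.\tag{24}$$

The complex initial values for which (22) is solvable on $[0,M]$ form an open set, on which $g_M$ is holomorphic. This set contains a neighborhood of infinity. Since real solutions are ordered, it also contains $[Fu,\infty)$ whenever $P(u)$ is defined. By (24) and the identity theorem, $g^1_{M_1}-c_1=g^2_{M_2}-c_2$ on a half-line, and therefore near infinity. By (23), $c_1=c_2$ and $M_1=M_2=:M$.

The inverses of $g_M^1$ and $g_M^2$ are holomorphic on $\mathbb H$ and agree near infinity, so they agree everywhere. Their images coincide, that is, $\gamma_1(0,M]=\gamma_2(0,M]$. The two simple curves thus have the same initial subarcs. By (23), a subarc determines its parameter $m$. Hence $g^1_m=g^2_m$ for all $m$, and (22) gives $U_1=U_2$ as functions of $m$.

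Finally, $\xi(m)$ is the unique solution of
$$\frac{d\xi}{dm}=\frac2{F^2-U(m)+\xi},\qquad\xi(0)=0,$$
and $\sigma(c-\xi(m))=U(m)-\xi(m)$. So $\sigma_1=\sigma_2$. $\square$

## B Checking the hypotheses

**Lemma B.1.** *Assume* (H1), *and let $0<k\le\sigma'\le k'$ on $(0,a)$. Then* (H3) *holds if*
$$\frac{2+k'}{2+2k}<\big(1-\exp(-\theta(b))\big)\big(1-\exp(\theta(a)-T_M)\big).\tag{25}$$

*Proof.* On the drop, $n\le F(2+k')\exp(-k(t-\theta(a)))$, and $dv=F\exp(-t)\,dt$. This bound decreases with $t$, so its mean over $[t,T_M]$ with respect to $dv$ is largest for $t=\theta(a)$. That mean is at most
$$\frac{F(2+k')}{(1+k)\big(1-\exp(\theta(a)-T_M)\big)},$$
which is less than $2V(b)$ by (25). $\square$

For the runner of section 2.1, the scaled values are $F=8.028$, $\bar\sigma\simeq37.07$, $a=e^0-b=481.8$ and $b-a=1445.4$. The nonzero slopes are $\pm k$ with $k\simeq0.077$, so (H1) holds.

Along the all-out run, $F^2-\bar\sigma-F^2\exp(-t)\le-\dot e\le F^2-\sigma(e)$. Therefore
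$$7.4<\theta(b)<20,\qquad\theta(a)-\theta(b)>52,\qquad T_M-\theta(a)>7.4 .$$
This gives (H2). In (25), the left side is below $0.97$ and the right side is above $0.99$, which gives (H3).

Finally, $8.02<V(b)<8.03$ yields $L(b^+)>6.2>\sqrt{\bar\sigma}$. Thus $e_\infty>b$, and Corollary 3.3(i) applies with $e'=b$.
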